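# Non-linear Dimension Reduction and Hashing in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random projection is the main step in dimension reduction and in locality-sensitive hashing (LSH) for vectors. Its fast implementations still spend much longer on a vector than it takes to read it: Hadamard transforms lose a logarithmic factor and ignore sparsity, and sparse matrices lose a factor $\epsilon^{-1}\log(1/\delta)$. We show that non-linear maps avoid these losses. For all $\epsilon$ and $\delta$ we give a data-oblivious map into $m=O(\epsilon^{-2}\log(1/\delta))$ dimensions under which a fixed bilinear form recovers inner products of unit vectors to within $\epsilon$, with probability $1-\delta$. It is computed in time $O(\mathrm{nnz}(x)+m^{1+\gamma})$ for any fixed $\gamma>0$. A second map produces any number $m$ of fully independent hash bits, each colliding with the SimHash probability up to $\epsilon$, in time $O(\mathrm{nnz}(x)+2^{O(1/\sqrt\epsilon)}m)$. For fixed $\epsilon$ this gives Euclidean and binary embeddings of optimal dimension in time linear in the sizes of the input and output. We also prove that the factor $2^{\Theta(1/\sqrt\epsilon)}$ is necessary for imitating a Gaussian projection by sampling coordinates.

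**Keywords.** Dimension reduction, Locality-sensitive hashing, Binary embedding, Consistent sampling

## 1. INTRODUCTION

Many methods for high-dimensional data start by multiplying a vector $x\in\mathbb R^d$ by an $m\times d$ Gaussian matrix. With $m=O(\epsilon^{-2}\log(1/\delta))$ this is the Johnson–Lindenstrauss (JL) embedding. Keeping the signs of the result gives SimHash [7], and rounding it gives the Euclidean LSH of Datar et al. [14]. The product takes time $O(m\cdot\mathrm{nnz}(x))$, where $\mathrm{nnz}(x)$ counts the non-zero coordinates. Reading the input and writing the output takes only $O(\mathrm{nnz}(x)+m)$.

Dasgupta, Kumar, and Sarlós [13] narrowed this gap for LSH. Using randomized Hadamard transforms, they compute $L$ keys of length $k$ in time $O(d\log d+kL)$. They bound the collision probability of a single key when $k$ is small compared to $d$. They also announce that angles can be estimated in time $O(d\log(1/\epsilon)+1/\epsilon^2)$.

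Their algorithms, like other fast projections, are linear up to a final rounding step. A linear map has to treat each coordinate as if it might carry all the mass of $x$. It must therefore spread every coordinate over many outputs, which is where the extra time goes. A hash table or a similarity estimate has no need for linearity. In this paper we ask how fast they can be without it.

**Main results.** All our maps are drawn independently of the data, and no running time depends on $d$.

1. *Inner products, for all $\epsilon$ and $\delta$* (Theorem 5). Fix $\gamma>0$. There is a random map $\Phi$ into $O(\epsilon^{-2}\log(1/\delta))$ dimensions such that for all $x,y$,
$$\Pr\big[\,|\langle\Phi(x),J\Phi(y)\rangle-\langle x,y\rangle|>\epsilon\|x\|\|y\|\,\big]\le\delta .$$
Here $J$ swaps the two halves of a vector. Computing $\Phi(x)$ takes time $O(\mathrm{nnz}(x)+\epsilon^{-2-\gamma}\log(1/\delta))$.

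2. *Independent hash functions* (Theorem 8). Any number $m$ of independent hash bits, with collision probability within $\epsilon$ of that of SimHash, can be computed in time $O(\mathrm{nnz}(x)+2^{O(1/\sqrt\epsilon)}m)$.

3. *Euclidean and binary embeddings* (Theorem 9, Corollary 10). In the same time, $N$ unit vectors can be embedded with additive error $\epsilon$ into Euclidean or Hamming space of dimension $m=O(\epsilon^{-2}\log N)$. The Euclidean error is multiplicative for sets of bounded aspect ratio. For fixed $\epsilon$, the entire sphere embeds into the Hamming cube in time $O(d)$ per point.

4. *A lower bound* (Theorem 11). To imitate one Gaussian projection with error $\epsilon$, it is necessary and sufficient to read $2^{\Theta(1/\sqrt\epsilon)}$ signs of the input.

We give two algorithms, BandSketch and SineHash. In both, coordinate $i$ contributes to a number of outputs proportional to $mx_i^2$, so the total work is proportional to $m$. The difficulty is that $x_i$ and $y_i$ can have very different magnitudes, and their contributions must still correlate as $x_iy_i$. We draw the contributions from a scale-invariant Poisson process, which reduces this requirement to the choice of a window on the logarithmic scale. Two overlapping rectangular windows meet it exactly over a wide range of ratios; this is BandSketch. One smooth window meets it approximately; this is SineHash.

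The gain has a price. The outputs for $x$ and $y$ cannot be added to obtain the output for $x+y$. Distances that are very small compared to the norms are preserved only additively. The constant in the exponent of SineHash is large, and we report no experiments.

## 2. RELATED WORK

Ailon and Chazelle [1] introduced fast JL transforms, and Ailon and Liberty [2] reached time $O(d\log m)$ for $m\le d^{1/2-\gamma}$. Later constructions include [17, 8, 30]. Structured transforms have also been analyzed for binary embeddings and one-bit estimators [15, 23, 29] and for random features [26]. All of these process the $d$ coordinates with at least a logarithmic overhead, and their outputs are dependent.

Feature hashing [32] runs in time $O(\mathrm{nnz}(x)+m)$. It needs either flat inputs or a dimension polynomial in $1/\delta$. Dasgupta, Kumar, and Sarlós [12] flatten a vector by replicating every coordinate equally often. Kane and Nelson [20] reach time $O(\mathrm{nnz}(x)\,\epsilon^{-1}\log(1/\delta)+m)$, and Nelson and Nguyen [27] show that this column sparsity is optimal up to a factor $\log(1/\epsilon)$.

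The JL dimension is optimal for Euclidean targets, also under additive error [24, 4]. By Alon's rank bound [3], no bilinear form saves more than a factor $\log(1/\epsilon)$. We know of no earlier oblivious embedding of this dimension that spends constant time per non-zero, plus time polynomial in $m$, for all $\delta$. This is so even for constant $\epsilon$.

The closest results concern Jaccard similarity. Fast similarity sketching [10], BagMinHash [16], and DartMinHash [9] produce many hash values in nearly additive time. We borrow the idea of the last two, which is to enumerate the Poisson points lying under the weights of the input. Weighted sampling has also been used to estimate inner products [6, 11]. Those sketches are not embeddings, and they reach high confidence by taking a median of $\log(1/\delta)$ repetitions.

Several other ingredients are classical. Our Poisson process is the boundary case of LePage's series for stable laws [25], and is related to precision sampling [5]. Turning each coordinate slowly according to the logarithm of its magnitude is the idea behind the maps of Kalton and Peck [19]. The sine window appears in the rounding scheme of Kindler et al. [21]. Our lower bound combines a logarithmic stability argument for near-isometries, in the spirit of Kalton [18], with the decision tree argument of O'Donnell and Servedio [28].

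## 3. BACKGROUND

We write $\|x\|$ for the Euclidean norm and $\theta(x,y)$ for the angle between $x$ and $y$. The letters $c,C$ denote positive absolute constants. *Clipping at $M$* replaces a number by the nearest point of $[-M,M]$. We count arithmetic operations, elementary functions, and draws from standard distributions at unit cost. Vectors are given as lists of their non-zero entries.

**An overview of LSH.** Let $g$ be a standard Gaussian vector. SimHash maps $x$ to $\mathrm{sgn}\langle g,x\rangle$, and separates $x$ from $y$ with probability $\theta(x,y)/\pi$. The Euclidean LSH maps $x$ to $\lfloor(\langle g,x\rangle+\xi)/w\rfloor$, with $\xi$ uniform in $[0,w]$. Its collision probability is a decreasing function $p(u)$ of $u=\|x-y\|$.

**Poisson processes.** Consider a Poisson process with intensity $\mu$. Let $\varphi$ be a bounded function whose support has finite measure, and let $S$ be the sum of $\varphi$ over the points. Campbell's theorem [22] gives
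$$E[S]=\int\varphi\,d\mu,\qquad \mathrm{Var}[S]=\int\varphi^2d\mu,\qquad \ln E[e^{S}]=\int(e^\varphi-1)\,d\mu .$$
If $0\le\varphi\le B$, the last formula yields Bernstein's inequality
$$\Pr\big[|S-E[S]|>t\big]\le2\exp\left(-\frac{t^2}{2B(E[S]+t/3)}\right).\tag{1}$$

**The sample.** A *row* is a Poisson process on $[d]\times(0,\infty)$ whose intensity $\mu$ is counting measure times $a^{-3}da$. Each point $(i,a)$ carries an independent mark $g\sim N(0,1)$, and we put $\sigma=\mathrm{sgn}(g)$. The *weight* of $(i,a)$ for an input $x$ is $|x_i|a$. Both algorithms use $m$ independent rows and look only at points of weight at least a threshold $\tau$.

**LEMMA 1.** *Let $\|x\|\le1$ and $\tau\le1/2$. The points of weight at least $\tau$ in all $m$ rows can be listed in time $O(\mathrm{nnz}(x)+m/\tau^2)$. This bound holds in expectation, and also with probability at least $1-e^{-m/2}$.*

PROOF. For each $i$, keep one list of the points $(i,a)$ of all rows, in decreasing order of $a$. These points have intensity $ma^{-3}da$ and independent uniform row labels. Thus the $j$th entry has $a=\sqrt{m/(2\Gamma_j)}$, where $\Gamma_1<\Gamma_2<\cdots$ are the partial sums of independent unit exponentials. An entry can be generated in constant time when it is first needed, and is then stored.

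For each non-zero $x_i$, scan list $i$ until $|x_i|a<\tau$. This examines one entry more than it reports. The number of reported entries is Poisson with mean
$$m\sum_i\int_{\tau/|x_i|}^\infty a^{-3}da=\frac{m\|x\|^2}{2\tau^2}\le\nu,\qquad\text{where }\nu=\frac m{2\tau^2}\ge2m .$$
It exceeds $2\nu$ with probability at most $(e/4)^\nu\le e^{-m/2}$. □

Running times below are meant in the sense of Lemma 1. However many vectors are processed, the expected number of stored entries is $O(dm/\tau^2)$. For constant $\tau$ this matches the size of a dense matrix.

A *window* is a bounded measurable function $\alpha:\mathbb R\to\mathbb R$ with compact support. Write $[z]_\alpha=z\,\alpha(\ln|z|)$, with $[0]_\alpha=0$. The next identity explains the choice of $\mu$.

**LEMMA 2.** *For windows $\alpha,\beta$, let $\kappa(t)=\int\alpha(s+t)\beta(s)\,ds$. Then*
$$\int[x_ia]_\alpha\,[y_ia]_\beta\,d\mu(i,a)=\sum_{i:\,x_iy_i\ne0}x_iy_i\,\kappa(t_i),\qquad\text{where }t_i=\ln|x_i/y_i| .$$

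PROOF. The $i$th term is $x_iy_i\int\alpha(\ln|x_ia|)\,\beta(\ln|y_ia|)\,da/a$. Substitute $s=\ln|y_ia|$. □

## 4. ALGORITHM BandSketch

Our first algorithm estimates inner products to any accuracy. In each row it adds up the terms $\sigma x_ia$ whose magnitudes fall in two overlapping bands. Its parameters are $\epsilon\in(0,1/2]$, a band width $T\ge1$, and $m$. Put
$$W=\ln(1/\epsilon),\qquad M=4\sqrt W,\qquad \Lambda=\frac WT+\frac12 .$$

> **Algorithm 1: BandSketch**, on a unit vector $x$
> 1. List the points of weight at least $\tau=e^{-T}/M$.
> 2. For each row $r$, let $F_r(x)=T^{-1/2}\sum\sigma x_ia$, over its points of weight in $[e^{-T/2}/M,\ 1/(\epsilon M)]$.
> 3. For each row $r$, let $G_r(x)=T^{-1/2}\sum\sigma x_ia$, over its points of weight in $[e^{-T}/M,\ 1/M]$. Let $\bar G_r(x)$ be $G_r(x)$ clipped at $M$.
> 4. Output $\Phi(x)=m^{-1/2}\big(F_1(x),\dots,F_m(x),\bar G_1(x),\dots,\bar G_m(x)\big)$.

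For other vectors set $\Phi(x)=\|x\|\Phi(x/\|x\|)$ and $\Phi(0)=0$. It suffices to analyze unit vectors $x,y$. The estimate $\langle\Phi(x),J\Phi(y)\rangle$ is an average of $m$ independent copies of $F(x)\bar G(y)+\bar G(x)F(y)$. We first compute its mean without the clipping.

**LEMMA 3.** $\big|E[F(x)G(y)+G(x)F(y)]-\langle x,y\rangle\big|\le2\epsilon$.

PROOF. The signs of distinct points are independent. Hence Lemma 2 gives $E[F(x)G(y)]=\sum x_iy_i\kappa(t_i)$, where
$$\kappa(t)=\Pr[\,0\le U+t\le W+T/2\,]$$
and $U$ is uniform in $[-T/2,T/2]$. Likewise $E[G(x)F(y)]=\sum x_iy_i\kappa(-t_i)$.

We have $\kappa(t)\le\Pr[U\ge-t]$, with equality for $t\le W$. By symmetry, $\Pr[U\ge-t]+\Pr[U\ge t]=1$. So $\kappa(t)+\kappa(-t)$ always lies in $[0,1]$, and equals $1$ for $|t|\le W$. If $|t_i|>W$, then $|x_iy_i|\le\epsilon(x_i^2+y_i^2)$. These coordinates contribute at most $2\epsilon$ to the error. □

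A single term of $F(x)$ can be almost as large as $1/\epsilon$. The next lemma shows that this does not harm concentration at accuracy $\epsilon$.

**LEMMA 4.** *Let $Z=F(x)\bar G(y)$ and $\lambda_0=\epsilon/(4\Lambda)$. Then*
$$\big|E[Z]-E[F(x)G(y)]\big|\le\epsilon\qquad\text{and}\qquad E\big[Z^2e^{\lambda_0|Z|}\big]\le C\Lambda .$$

PROOF. Write $F=F(x)=\sum\sigma\varphi(i,a)$ and $G=G(y)=\sum\sigma\chi(i,a)$. By Lemma 2 and the choice of the bands,
$$\int\varphi^2d\mu=\Lambda,\qquad\int\chi^2d\mu=1,\qquad|\varphi|\le\frac1{\epsilon M},\qquad|\chi|\le\frac1M\le1 .$$
Campbell's theorem gives
$$K(s,t):=\ln E[e^{sF+tG}]=\int\big(\cosh(s\varphi+t\chi)-1\big)\,d\mu .$$
We use that $\cosh z-1\le z^2$ and $|\sinh z|\le2|z|$ for $|z|\le1$.

For the first claim, take $t=M/2\ge1$, so that $K(0,\pm t)\le t^2$. Since $\max(z,0)^2\le e^{tz}$ for all real $z$,
$$E[(G-\bar G)^2]\le E[e^{t(|G|-M)}]\le2e^{t^2-tM}=2\epsilon^4 .$$
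By Cauchy–Schwarz, clipping changes the mean by at most $\epsilon^2\sqrt{2\Lambda}$. This is at most $\epsilon$, because $2\Lambda\le2W+1\le\epsilon^{-2}$.

For the second claim, take $s=\lambda_0M$. Then $|s\varphi|\le1$ and $s^2\Lambda=\epsilon^2W/\Lambda\le1$, so $K(s,0)\le1$. The pair $(F,G)$ has the same law as $(-F,-G)$. Therefore
$$E\big[Z^2e^{\lambda_0|Z|}\big]\le E\big[F^2G^2e^{s|F|}\big]\le2E\big[F^2G^2e^{sF}\big]=2\,\partial_s^2\partial_t^2e^{K}\big|_{(s,0)} .$$
Let $K_{jl}=\partial_s^j\partial_t^lK(s,0)$. The first derivatives satisfy
$$|K_{10}|\le2s\Lambda\le2\sqrt\Lambda,\qquad|K_{01}|\le2s\int|\varphi\chi|\,d\mu\le2s\sqrt\Lambda\le2 .$$
If $j,l\le2$ and $j+l\ge2$, then $|\chi|\le1$ and Cauchy–Schwarz give
$$|K_{jl}|\le2\int|\varphi|^j|\chi|^l\,d\mu\le2\Lambda^{j/2}.$$
The derivative $\partial_s^2\partial_t^2e^K$ equals $e^K$ times a sum over the 15 partitions of the four differentiations. Each summand is a product of at most four factors $K_{jl}$ whose indices $j$ add up to 2. Each is thus at most $16\Lambda$ in absolute value. □

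**THEOREM 5.** *BandSketch runs in time $O(\mathrm{nnz}(x)+me^{2T}\log(1/\epsilon))$, and for all $x,y$,*
$$\Pr\big[\,|\langle\Phi(x),J\Phi(y)\rangle-\langle x,y\rangle|>6\epsilon\|x\|\|y\|\,\big]\le4e^{-c\epsilon^2m/\Lambda}.$$
*Hence, for all $\epsilon,\delta\in(0,1/2]$, error $\epsilon\|x\|\|y\|$ is achieved with probability $1-\delta$ in either of the following ways.*

*(a) The dimension is $O(\epsilon^{-2}\log(1/\delta))$ and the time is $O(\mathrm{nnz}(x)+\epsilon^{-2-\gamma}\log(1/\delta))$, for any fixed $\gamma>0$.*

*(b) The dimension is $O(\epsilon^{-2}\log(1/\epsilon)\log(1/\delta))$ and the time is $O(\mathrm{nnz}(x)+\epsilon^{-2}\log^2(1/\epsilon)\log(1/\delta))$.*

PROOF. The running time follows from Lemma 1. Since $e^z\le1+z+z^2e^{|z|}$, Lemma 4 gives
$$E\big[e^{\lambda(Z-E[Z])}\big]\le e^{C\lambda^2\Lambda}\qquad\text{for }|\lambda|\le\lambda_0 .$$
We may assume $C\ge2$. Apply Markov's inequality with $\lambda=\pm\epsilon/(2C\Lambda)$. An average of $m$ independent copies of $Z$ is then within $\epsilon$ of $E[Z]$, except with probability $2e^{-\epsilon^2m/(4C\Lambda)}$. The same holds with $x$ and $y$ exchanged. By Lemmas 3 and 4 the total bias is at most $4\epsilon$, which proves the tail bound.

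For (a), take $T=1+\gamma W/4$. Then $\Lambda\le4/\gamma+1/2$ and $e^{2T}W=O(\epsilon^{-\gamma}/\gamma)$. For (b), take $T=1$. In both cases let $m=O(\Lambda\epsilon^{-2}\log(1/\delta))$ and rescale $\epsilon$. □

To search by inner product, one stores $\Phi(x)$ for each data point and queries with $J\Phi(y)$. The reduced problem is again an ordinary inner product search.

## 5. ALGORITHM SineHash

A hash family must treat data points and queries alike, so its kernel must be positive definite. This excludes the swap $J$, and our second algorithm uses a single window.

The parameters are $\epsilon,b\in(0,1/2]$ and $m$. Put $T=\pi\sqrt{2/\epsilon}$ and $\tau=be^{-T}$. Define
$$\psi(s)=\sqrt{2/T}\,\sin\frac{\pi(s-\ln\tau)}T\quad\text{for }\ln\tau\le s\le\ln b,$$
and $\psi(s)=0$ elsewhere.

> **Algorithm 2: SineHash**, on a vector with $\|x\|\le1$
> 1. List the points of weight at least $\tau$.
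> 2. For each row $r$, let $f_r(x)=\sum g\,[x_ia]_\psi$, over its points.
> 3. For angles, output $\mathrm{sgn}f_r(x)$, with $\mathrm{sgn}\,0=1$. For distances, output $\lfloor(f_r(x)+\xi_r)/w\rfloor$, with the $\xi_r$ independent and uniform in $[0,w]$.

By Lemma 1, the running time is
$$O\big(\mathrm{nnz}(x)+mb^{-2}\,2^{O(1/\sqrt\epsilon)}\big).\tag{2}$$

Fix a row, and let $\Psi(x)$ be the vector with entries $[x_ia]_\psi$, indexed by the points of the row. It has finitely many non-zero entries, each at most $b$ in absolute value. Also $\Psi(-x)=-\Psi(x)$. Given the points, $f(x)=\langle g,\Psi(x)\rangle$ is an ordinary Gaussian projection of $\Psi(x)$. As in the analysis of ACHash in [13], it remains to show that this sparse vector has the right geometry.

**LEMMA 6.** *Let $u=\|x-y\|$ and $V=E\|\Psi(x)-\Psi(y)\|^2$. Then $E\|\Psi(x)\|^2=\|x\|^2$ and $|V-u^2|\le\epsilon u^2/2$.*

PROOF. Apply Lemma 2 with $\alpha=\beta=\psi$. We have $\kappa(0)=1$, which gives the first claim. Since $\int\psi'^2=\pi^2/T^2=\epsilon/2$,
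$$0\le2(1-\kappa(t))=\int\big(\psi(s+t)-\psi(s)\big)^2ds\le\epsilon t^2/2 .$$
The inequality $|t|\le2|\sinh(t/2)|$ gives $|x_iy_i|\,t_i^2\le(|x_i|-|y_i|)^2$. Hence
$$|V-u^2|=\Big|\sum_{i:\,x_iy_i\neq0}2x_iy_i\big(1-\kappa(t_i)\big)\Big|\le\frac\epsilon2\sum_i(|x_i|-|y_i|)^2\le\frac{\epsilon u^2}2 .\qquad□$$

**LEMMA 7.** *Let $\hat u=\|\Psi(x)-\Psi(y)\|$. For every positive $v\ge u$,*
$$\Pr\big[|\hat u^2-u^2|>\epsilon v^2\big]\le2\exp\left(-\frac{\epsilon^2v^2}{43\,b^2}\right).$$

PROOF. The variable $\hat u^2$ is a sum, over the points of the row, of terms in $[0,4b^2]$. By Lemma 6, the event implies $|\hat u^2-V|>t$ with $t=\epsilon v^2/2$. Moreover $V+t/3\le4v^2/3$. Now (1) gives the bound $2\exp(-3\epsilon^2v^2/(128b^2))$. □

**THEOREM 8.** *Let $\epsilon,\eta,\delta\in(0,1/2]$. For every $m$, SineHash computes $m$ independent, identically distributed hash functions $h$. With suitable parameters they have either of the following guarantees.*

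*(a) For all unit vectors $x,y$,*
$$\big|\Pr[h(x)\ne h(y)]-\theta(x,y)/\pi\big|\le\epsilon .$$
*The time is $O(\mathrm{nnz}(x)+2^{O(1/\sqrt\epsilon)}m)$.*

*(b) For all $x,y$ in the unit ball with $u=\|x-y\|\ge\eta$,*
$$p((1+\epsilon)u)-\delta\le\Pr[h(x)=h(y)]\le p((1-\epsilon)u)+\delta .$$
*The time is $O(\mathrm{nnz}(x)+2^{O(1/\sqrt\epsilon)}\eta^{-2}\log(1/\delta)\,m)$.*

PROOF. The functions are independent because the rows are. The running times will follow from (2).

For (b), take $b=\epsilon\eta/\sqrt{43\ln(2/\delta)}$. Given the points, the collision probability is $p(\hat u)$. By Lemma 7 with $v=u$, we have $|\hat u-u|\le\epsilon u$ with probability at least $1-\delta$.

For (a), run the algorithm with $\epsilon_0=\epsilon/4$ in place of $\epsilon$, and with $b=c\epsilon^2$. Apply Lemma 7 to the pairs $(x,y)$, $(x,-y)$, $(x,0)$, and $(y,0)$, each time with $v=\max(u,\sqrt{\epsilon_0})$. For small $c$, each application fails with probability at most $\epsilon/16$.

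Suppose that none fails. For each pair, $|\hat u-u|\le\epsilon_0u$ if $u\ge\sqrt{\epsilon_0}$, and $|\hat u-u|\le\epsilon_0$ otherwise. So $\Psi(x)$ and $\Psi(y)$ have norms within $\epsilon_0$ of 1. Their normalizations $\hat x,\hat y$ therefore satisfy
$$\big|\|\hat x\pm\hat y\|-\|x\pm y\|\big|\le4\epsilon_0 .$$
For unit vectors at angle $\theta$, the pair $(\|x+y\|,\|x-y\|)/2$ is the point of the unit circle at angle $\theta/2$. The two such points for $(x,y)$ and $(\hat x,\hat y)$ are within distance $2\sqrt2\epsilon_0$. The shorter arc is at most $\pi/2$ times the chord, so
$$|\theta(\hat x,\hat y)-\theta(x,y)|/\pi\le2\sqrt2\,\epsilon_0\le3\epsilon/4 .$$
Given the points, the signs differ with probability $\theta(\hat x,\hat y)/\pi$. The four failure events add at most $\epsilon/4$. □

For fixed $\epsilon$, part (a) with $m=kL$ gives $L$ keys of $k$ bits in time $O(\mathrm{nnz}(x)+kL)$, with no restriction on $k$, $L$, or $d$. A pair with one-bit collision probability $q$ meets in some table with probability exactly $1-(1-q^k)^L$.

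## 6. EXTENSIONS TO EUCLIDEAN AND BINARY EMBEDDINGS

Since the rows of SineHash are independent, standard tail bounds turn it into an embedding at every level of confidence.

**THEOREM 9.** *Let $\epsilon,\eta,\delta\in(0,1/2]$. There is a random map $\Phi$ from the unit ball to $\mathbb R^m$, with $m=O(\epsilon^{-2}\log(1/\delta))$, such that for all $x,y$, with probability at least $1-\delta$,*
$$\big|\|\Phi(x)-\Phi(y)\|^2-\|x-y\|^2\big|\le\epsilon\max(\|x-y\|,\eta)^2 .$$
*It is computed in time $O(\mathrm{nnz}(x)+2^{O(1/\sqrt\epsilon)}\eta^{-4}m)$.*

PROOF. Take $M=1/\epsilon$ and $b=\epsilon^2\eta^2/7$. Let $\bar f_r$ be $f_r$ clipped at $M$, and let $\Phi=m^{-1/2}(\bar f_1,\dots,\bar f_m)$. Put $v=\max(u,\eta)$. For one row, put $Y=f(x)-f(y)$ and $Z=\bar f(x)-\bar f(y)$. Then $|Z|\le\min(|Y|,2M)$.

We first bound the bias. Given the points, $Y$ is Gaussian with variance $\hat u^2$. Thus $E[Y^2]=V$ and
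$$E[Y^4]=3E[\hat u^4]\le3(V^2+4b^2V)\le6v^4 .$$
By Chebyshev's inequality, $Y\ne Z$ with probability at most $2/M^2$. Cauchy–Schwarz then gives $0\le E[Y^2]-E[Z^2]\le4\epsilon v^2$. With Lemma 6, we get $|E[Z^2]-u^2|\le5\epsilon v^2$.

Next we bound the tail. By Lemma 7 and the choice of $b$, we have $\Pr[\hat u^2>2v^2]\le2e^{-M^2/v^2}$. Hence for $0\le t\le2M$,
$$\Pr[|Z|>t]\le2e^{-t^2/(4v^2)}+2e^{-M^2/v^2}\le4e^{-t^2/(4v^2)} .$$
For $t>2M$ the probability is zero. So $Z^2$ has subexponential norm $O(v^2)$. By Bernstein's inequality [31], an average of $m$ independent copies of $Z^2$ is within $\epsilon v^2$ of its mean, except with probability $2e^{-c\epsilon^2m}$. Rescaling $\epsilon$ completes the proof. □

Thus the JL guarantee holds in time $O(d)$ per vector whenever $m\eta^{-4}\le d^{0.99}$ and $\epsilon\ge C/\log^2d$. This allows exponentially many points and a polynomial aspect ratio.

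**COROLLARY 10.** *Let $\epsilon\in(0,1/2]$. For each of the following sets there is a data-oblivious random map into $\{\pm1\}^m$ such that, with probability at least $0.99$, the fraction of differing bits is within $3\epsilon$ of $\theta(x,y)/\pi$ for all pairs, and every point is mapped in time $O(\mathrm{nnz}(x)+2^{O(1/\sqrt\epsilon)}m)$.*

*(a) Any set of $N\ge2$ unit vectors, with $m=O(\epsilon^{-2}\log N)$.*

*(b) All unit vectors with at most $s$ non-zeros, with $m=O(\epsilon^{-2}s\log(ed/(\epsilon s)))$.*

PROOF. For (a), combine Theorem 8(a) with Hoeffding's inequality and a union bound over the pairs. This gives error $2\epsilon$. The time bound follows from Lemma 1 and a union bound over the points.

For (b), round each coordinate toward zero to a multiple of $\epsilon/\sqrt s$, and normalize. The rounding moves $x$ by at most $\epsilon$, so it turns $x$ by at most $\pi\epsilon/2$. In units of $\epsilon/\sqrt s$, the rounded vector is integral and has $\ell_1$ norm at most $s/\epsilon$. There are at most $\binom ds(4e/\epsilon)^s$ such vectors. Apply (a), with error $2\epsilon$, to their normalizations. □

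For $s=d$ and fixed $\epsilon$, this embeds the whole sphere into $O(d)$ bits in time $O(d)$. The guarantee then also covers adaptively chosen inputs.

## 7. A LOWER BOUND

The cost of a row is logarithmic in $1/\epsilon$ for BandSketch with $T=1$, but exponential in $1/\sqrt\epsilon$ for SineHash. We now show that positive definiteness forces this cost on any method that forms each output by sampling coordinates.

A *sampling algorithm* computes a random function $f$ on the unit sphere. It is given the shared randomness and all the magnitudes $|x_i|$ for free. It then reads signs of coordinates adaptively, and its computation is unrestricted. Its *cost* is the expected number of signs read, on the worst input. One row of SineHash has cost at most $1/(2\tau^2)$. The model charges for each output separately, so it does not cover methods such as the FFT that share work between outputs.

**THEOREM 11.** *Let $\epsilon>0$ be sufficiently small.*

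*(a) Suppose that $|E[f(x)f(y)]-\langle x,y\rangle|\le\epsilon$ and $E[f(x)^4]\le B$ for all unit vectors $x,y$. Then every sampling algorithm for $f$ has cost at least $\min(d,2^{1/(5\sqrt\epsilon)})/(80B)$.*

*(b) Suppose that $h$ takes values in $\{\pm1\}$ and satisfies the inequality of Theorem 8(a), and that $d\ge2^{1/\sqrt\epsilon}$. Then every sampling algorithm for $h$ has cost $2^{\Omega(1/(\sqrt\epsilon\log(1/\epsilon)))}$.*

PROOF. (a) Let $Q$ be the cost. Replacing $f(x)$ by $(f(x)-f(-x))/2$ preserves both hypotheses. So we may assume that $f$ is odd and has cost at most $2Q$. We show that $f$ correlates with a linear function of many coordinates, and then that this requires many reads.

Let $\ell=\lfloor\min(\log_2d,\,1/(5\sqrt\epsilon))\rfloor$ and $n=2^\ell$. Draw independent uniform signs $z_1,\dots,z_n$. Expectations are now over both $z$ and $f$. For a dyadic interval $I\subseteq[n]$, let $x_I=|I|^{-1/2}\sum_{i\in I}z_ie_i$. For $0\le j\le\ell$, put
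$$X_j=\sqrt{2^j/n}\sum_{|I|=2^j}f(x_I).$$
If $I$ has halves $I'$ and $I''$, then $x_I=(x_{I'}+x_{I''})/\sqrt2$. So the defect
$$R_I=f(x_I)-\big(f(x_{I'})+f(x_{I''})\big)/\sqrt2$$
satisfies $E[R_I^2]\le(1+\sqrt2)^2\epsilon\le6\epsilon$.

Given $f$, the defects of disjoint intervals are independent. They have mean zero because $f$ is odd. Hence $E[(X_j-X_{j-1})^2]\le6\epsilon$, and by the triangle inequality
$$E[(X_\ell-X_0)^2]^{1/2}\le\ell\sqrt{6\epsilon}\le0.49 .$$
Now $X_0=n^{-1/2}\sum_iz_if(e_i)$, so $E[X_0^2]\ge1-\epsilon$. For $\epsilon\le0.01$ it follows that $E[X_\ell X_0]\ge0.49$.

Let $S$ be the set of signs read in computing $X_\ell=f(x_{[n]})$. Given the shared randomness and the answers, the unread signs are uniform. Therefore
$$E[X_\ell X_0]=n^{-1/2}\,E\Big[X_\ell\sum_{i\in S}z_if(e_i)\Big].$$
Taken in the order of reading, the last sum is a martingale. Its second moment is
$$E\Big[\sum_{i\in S}f(e_i)^2\Big]\le E[|S|]^{1/2}\,E\Big[\sum_{i\le n}f(e_i)^4\Big]^{1/2}\le\sqrt{2QnB}.$$
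Cauchy–Schwarz gives $0.49\le\sqrt{1+\epsilon}\,(2QB/n)^{1/4}$, so $Q\ge n/(40B)$. This proves (a).

(b) We build a function as in (a) from a few calls to $h$. By hypothesis,
$$\big|E[h(x)h(y)]-\tfrac2\pi\arcsin\langle x,y\rangle\big|\le2\epsilon .$$
Let $D=\lceil\log_2(1/\epsilon)\rceil$. For polynomials $P$ of degree at most $D$, Bernstein's polynomial inequality gives $|P'(0)|\le2D\max_{|\lambda|\le1/2}|P(\lambda)|$. By duality and Carathéodory's theorem, there are at most $D+2$ nodes $\lambda_j\in[-1/2,1/2]$ and coefficients $c_j$ such that
$$\sum_j|c_j|\le2D\qquad\text{and}\qquad\sum_jc_jP(\lambda_j)=P'(0)\ \text{ for all such }P .$$
So $\sum_jc_j\lambda_j^k$ equals 1 for $k=1$ and vanishes for all other $k\le D$. For larger $k$ its absolute value is at most $2D\,2^{-k}$. The Taylor coefficients of $\arcsin$ lie in $[0,1]$, and therefore
$$\sum_{j,j'}c_jc_{j'}\arcsin(\lambda_j\lambda_{j'}t)=t+O(D^2\epsilon^2)\qquad\text{for }|t|\le1 .$$

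Reserve $N=\lceil1/\epsilon\rceil$ standard basis vectors $e'_1,\dots,e'_N$. For a unit vector $x$ on the other $d-N$ coordinates, let
$$f(x)=\sqrt{\pi/2}\,\sum_j\frac{c_j}N\sum_{l=1}^Nh\Big(\lambda_jx+\sqrt{1-\lambda_j^2}\;e'_l\Big).$$
Expand $E[f(x)f(y)]$. In a term with $l\ne l'$, the two arguments of $h$ have inner product $\lambda_j\lambda_{j'}\langle x,y\rangle$. The terms with $l=l'$ have total weight $O(D^2/N)$. Hence $E[f(x)f(y)]=\langle x,y\rangle+O(D^2\epsilon)$. Also $|f|\le3D$, and the cost of $f$ is at most $(D+2)N$ times that of $h$. Applying (a) with error $O(D^2\epsilon)$ completes the proof. □

By Lemma 6, a row of SineHash with $b=1/2$ has covariance error at most $\epsilon$ on unit vectors. Its fourth moment is at most $3(1+b^2)\le4$, and its cost is $2^{O(1/\sqrt\epsilon)}$. So for large $d$, part (a) is tight up to the constant in the exponent.

## 8. CONCLUSIONS

Inner products, angles, and distances that are not too small can be preserved in the JL dimension with constant work per non-zero coordinate, at every level of confidence. The maps need only a scan of sorted lists.

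Three questions remain. The first is whether Theorem 5(a) holds with $\gamma=0$. The second is whether sharing work between rows can avoid the cost in Theorem 11, and give a Euclidean embedding in nearly input-sparsity time for all $\epsilon$. The third is how well BandSketch, whose constants are moderate, performs in practice.
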